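# Simultaneous Discovery of Time Preferences and Utility in Dynamic Discrete Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic discrete choice models explain observed decisions through an unknown utility function and unknown constants that describe discounting. Without further structure, the two cannot be recovered together. Fang and Wang claimed that state variables excluded from utility generically restore uniqueness, even for a present-biased agent who is only partly aware of the bias. Abbring and Daljord showed that this claim, as formulated, says nothing about identification, and that its proof is incorrect. We settle the question. With $n$ states, $k$ payoff-relevant values and $I+1$ actions, the model is generically point identified if and only if $k\ge2$, $n\ge5$ and $I(n-k)\ge4$. We also find the exact threshold when the excluded variable follows a prescribed exogenous law.

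## 1. Introduction

Dynamic discrete choice models are a standard tool for learning preferences from sequential decisions (Rust, 1987). Their policy predictions depend on how agents weigh the future. In the model of O'Donoghue and Rabin (2001), this is described by three constants: a discount factor, a present bias, and the bias that the agent expects to have later.

Even the discount factor alone cannot be separated from an unrestricted utility function (Rust, 1994; Magnac and Thesmar, 2002). Fang and Wang (2015) proposed using variables that affect transitions but not utility. They asserted that all three constants and the utility are generically identified once there are enough such restrictions. Abbring and Daljord (2020b) found errors in the proof and showed that the notion of genericity used allows a model to be identified nowhere. To our knowledge, it has remained open whether the model is identified.

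We approach this problem through an idea of Manor and Kohandel (2025). They separate an unknown constant from an unknown function in a differential equation by subtracting the equations at two states where the function has the same argument. Here that subtraction removes the utility, as it does for exponential discounting in Abbring and Daljord (2020a). It leaves linear measurements of an unknown value function. A second subtraction, between the value equations of two competing agents, removes the transition term and separates the three constants.

The paper makes three contributions. First, it gives a rank condition under which utility is recovered without knowing the constants. Second, it proves generic global uniqueness of all unknowns, without assuming that the agent's problem has a unique solution. Third, it shows that the conditions for generic uniqueness are necessary.

Section 2 describes the model and Section 3 gives the theorems. Sections 4 and 5 apply them to three kinds of excluded variable. Section 6 compares other approaches, and Section 7 concludes.

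## 2. Background and Related Work

### 2.1. The Fang–Wang Model

An agent observes a state $x$ in a set $\mathcal X$ of size $n$ and chooses an action $i\in\{0,\dots,I\}$, where $I\ge1$. The payoff is $u_i(x)+\varepsilon_i$, with $u_0=0$. The next state is drawn from row $x$ of a stochastic matrix $\pi_i$. The exclusion restriction says that $u=(u_1,\dots,u_I)$ depends only on $y=H(x)$, for a known map $H$ onto a set $\mathcal Y$ of size $k$.

The shock vectors are independent of the states and across periods. They are integrable and have a known density. Define

$$m(w)=\mathbb E\max(\varepsilon_0,\ w_1+\varepsilon_1,\dots,w_I+\varepsilon_I).$$

Then $\nabla m(w)$ lists the probabilities of actions $1,\dots,I$. We assume that $m$ is real analytic with positive definite Hessian. This includes the logit case of Fang and Wang, $m(w)=\log(1+\sum_i e^{w_i})$.

The unknown constants are

$$\theta=(\delta,\beta,\tilde\beta),\qquad 0<\delta<1,\quad 0<\beta\le\tilde\beta\le1.$$

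The agent weights a payoff $t\ge1$ periods ahead by $\beta\delta^t$, and expects future selves to use $\tilde\beta\delta^t$. The agent is called sophisticated if $\tilde\beta=\beta$ and naive if $\tilde\beta=1$.

For $V\in\mathbb R^n$, write $\Delta V(x)=((\pi_i-\pi_0)V(x))_{i=1}^I$. The perceived long-run value solves, state by state,

$$V=\delta\pi_0V+G_{\tilde\beta}(u,\delta\Delta V),\qquad G_b(u,e)=m(u+be)+(1-b)\nabla m(u+be)\cdot e. \tag{1}$$

The data are $\pi$ and the choice probabilities $P=\nabla m(u+\beta\delta\Delta V)$.

Set $v=\beta\delta V$ and $\gamma=\tilde\beta/\beta$. Since $\nabla m$ is injective, observing $P$ is equivalent to observing $w=(\nabla m)^{-1}(P)$ (Hotz and Miller, 1993). The model becomes

$$w=u+\Delta v, \tag{2}$$

$$v/\delta=\pi_0v+\Phi_\theta(u,\Delta v), \tag{3}$$

where

$$\Phi_\theta(u,d)=\beta\,m(u+\gamma d)+(1-\tilde\beta)\,\nabla m(u+\gamma d)\cdot d.$$

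We write $h(x)=m(u(x))$, so that $\Phi_\theta(u,0)=\beta h$.

### 2.2. The Uniqueness Problem

Suppose that utility were unrestricted. Take $\beta=\tilde\beta=1$ and any $\delta$. Then

$$v=(1/\delta-\pi_0)^{-1}m(w),\qquad u=w-\Delta v$$

solves (2) and (3). Every discount factor would therefore fit every data set.

Under the exclusion restriction, call $(u,\theta)$ **identified at $\pi$** if no other pair has a solution giving the same $w$ as one of its own solutions. Call the model **generically identified** if this holds for Lebesgue almost every $(\pi,u,\theta)$. Genericity here concerns the primitives. Fang and Wang measured it in the space of data, where the entire range of the model can be a null set.

We consider two sets $\Pi$ of transitions.

- **(U) Unrestricted.** All rows are arbitrary probability vectors. This is the setting of Fang and Wang's claim.
- **(E) Exogenous.** Here $x=(y,z)$, where $z$ takes $s$ values, and
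$$\pi_i(y',z'\mid y,z)=q_i(y'\mid y,z)\,\kappa(z'\mid z).$$
The stochastic matrix $\kappa$ is arbitrary but fixed, and only $q$ varies.

Let $\mathcal K$ be the space of vectors annihilated by $\Delta$ for every $\pi\in\Pi$. In (U), it consists of the constants. In (E), it consists of those $\xi$ for which $\sum_{z'}\kappa(z'\mid z)\xi(y',z')$ does not depend on $y'$. In both cases $\pi_0\mathcal K\subset\mathcal K$. Define

$$R=I(n-k),\qquad N=n-\dim\mathcal K=\begin{cases}n-1&\text{in (U)},\\ (k-1)\operatorname{rank}\kappa&\text{in (E)},\end{cases}\qquad \rho=\min(R,N).$$

Thus $R$ counts the exclusion restrictions, and $N$ counts the components of $v$ that can affect choices.

## 3. Establishing Uniqueness of Preferences

We will show that, in both designs, generic identification holds exactly when $k\ge2$ and $\rho\ge4$.

### 3.1. Uniqueness of the Utility Function

Choose a reference state $x_y$ in each set $H^{-1}(y)$. Let $Lw\in\mathbb R^R$ list the differences $w(x)-w(x_{H(x)})$ over all other states. The matrix $D=L\Delta$ is known from the data.

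**Theorem 3.1 (Uniqueness of Utility).** *If $\operatorname{rank}D=N$, then the data determine $u$ and $d=\Delta v$, whatever the value of $\theta$.*

*Proof.* Subtracting (2) at states with the same $y$ cancels $u$ and gives $Dv=Lw$. The rank condition says that $\ker D=\mathcal K$. Hence $v$ is determined modulo $\mathcal K$. This determines $d$ and $u=w-d$. ∎

**Corollary 3.2.** *Under this condition, let $\hat v$ solve $D\hat v=Lw$. Then $\theta$ fits the data if and only if*

$$\hat v/\delta-\pi_0\hat v-\Phi_\theta(u,d)\in\mathcal K.$$

This follows because $1/\delta-\pi_0$ maps $\mathcal K$ bijectively to itself. For fixed $\gamma$, the condition is a linear system in $1/\delta$ and $\beta$. Finding all admissible constants is therefore a search over one variable.

### 3.2. Generalization to All Unknowns

Corollary 3.2 does not say whether $\theta$ is unique, and its rank condition fails whenever $R<N$. To handle both issues, we need two lemmas.

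**Lemma 3.3.** *Equation (1) has a solution, and every solution satisfies $\min h\le(1-\delta)V\le\max h$. A solution is constant if and only if $h$ is constant.*

*Proof.* For $0\le b\le1$,

$$\partial_bG_b(u,e)=(1-b)\,e^\top\nabla^2m(u+be)\,e\ge0. \tag{4}$$

Thus $m(u)+\nabla m(u)\cdot e\le G_b(u,e)\le m(u+e)$. It follows that the right side of (1) lies between $h+\delta\min V$ and $h+\delta\max V$.

This proves the bounds. It also shows that the cube they define is mapped into itself, so Brouwer's theorem gives a solution. If $h$ is constant, the cube is a point. If $V$ is constant, (1) reads $(1-\delta)V=h$. ∎

**Lemma 3.4.** *Fix $\omega\in\mathbb R^I$, let $\mathbf e$ be the first unit vector, and expand $m(\omega+t\mathbf e)=\sum_j\mu_jt^j$. Infinitely many $\mu_j$ are nonzero, and near $t=0$,*

$$\Phi_\theta(\omega,t\mathbf e)=\sum_jg_j(\theta)\mu_jt^j,\qquad g_j(\theta)=\gamma^{j-1}\big(\tilde\beta+(1-\tilde\beta)j\big). \tag{5}$$

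*If $(\beta,\tilde\beta)\ne(\beta',\tilde\beta')$, then $\Phi_\theta(\omega,\cdot)-\Phi_{\theta'}(\omega,\cdot)$ is nonconstant.*

*Proof.* The function $t\mapsto m(\omega+t\mathbf e)$ is strictly convex with bounded derivative, so it is not a polynomial. Substitution gives (5).

If the difference is constant, then $g_j(\theta)=g_j(\theta')$ for infinitely many $j$. Taking $j$th roots and passing to the limit gives $\gamma=\gamma'$. Any such $j\ge2$ then gives $\tilde\beta=\tilde\beta'$, and so $\beta=\beta'$. ∎

The sets below are defined by analytic equations and inequalities, followed by projections. They are therefore countable unions of globally subanalytic sets. We use these standard facts about such unions (van den Dries, 1986; 1998, Chapter 4).

- Analytic maps do not increase dimension.
- If a projection of a set has dimension at most $p$ and all its fibres have dimension at most $p'$, the set has dimension at most $p+p'$. In particular, letting $p$ parameters vary lowers a codimension bound by at most $p$.
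- A nonzero analytic function on a connected open set vanishes on a set of positive codimension. Sets of positive codimension are null.

**Theorem 3.5 (Uniqueness with Unrestricted Transitions).** *In design (U), fix any $(u,\theta)$ with $h$ nonconstant. The set of $\pi$ at which it is not identified has codimension at least $\rho-3$ in $\Pi$.*

*Proof.* First fix a rival $(u',\theta')\ne(u,\theta)$. Suppose that solutions $v,v'$ of the two models give the same $w$. Put $a=\pi_0v$ and $d=\Delta v$, and define $a',d'$ likewise. Then

$$a=v/\delta-\Phi_\theta(u,d),\qquad a'=v'/\delta'-\Phi_{\theta'}(u',d'),\qquad d'=d+u-u'. \tag{6}$$

By Lemma 3.3, $v$ is nonconstant.

*Case 1: $\mathbf 1,v,v'$ are linearly independent.* For fixed $v,v'$, the map $\pi\mapsto(a,d,a',d')$ is an affine surjection from the affine hull of $\Pi$ onto $\mathbb R^{2(I+1)n}$. By (6), its value is determined by $(v,v',d)$, which has $(I+2)n$ coordinates. The resulting set of $\pi$ has codimension at least

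$$2(I+1)n-(I+2)n=In.$$

In the remaining cases, $v'=\lambda v+c\mathbf 1$. Then $a'=\lambda a+c\mathbf 1$ and $d'=\lambda d$, so $(1-\lambda)d=u'-u$. Subtracting $\lambda$ times the first equation of (6) from the second eliminates $a$:

$$\lambda\Big(\frac1{\delta'}-\frac1\delta\Big)v+\lambda\Phi_\theta(u,d)-\Phi_{\theta'}(u',\lambda d)\in\mathbb R\mathbf 1. \tag{7}$$

Each pair $(v,d)$ determines $a$, and so confines $\pi$ to an affine subspace of codimension $(I+1)n$. It therefore suffices to bound the codimension of the possible pairs $(v,d)$ in $\mathbb R^{(I+1)n}$.

*Case 2: $\lambda\ne1$.* Here $d=(u'-u)/(1-\lambda)$. When $\lambda=0$, this fixes $d$ and gives codimension $In$.

When $\lambda\ne0$, the vector $v'$ is nonconstant, and hence so is $h'=m(u')$. Substitute for $d$ and regard (7) as an analytic condition on $(\lambda,v)\in(\mathbb R\setminus\{1\})\times\mathbb R^n$. It is not an identity on either component:

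- At $\lambda=0$, the left side is $-\beta'h'$.
- At $v=0$, the left side divided by $\lambda$ tends to $\beta h$ as $\lambda\to\infty$, because $d\to0$ and $\lambda d$ stays bounded.

The possible $(\lambda,v)$ thus form a set of dimension at most $n$, and so do the possible $(v,d)$. The codimension is again at least $In$.

*Case 3: $\lambda=1$.* Now $u'=u$ and $\theta'\ne\theta$. If $\delta'\ne\delta$, then (7) determines $v$ from $d$ up to a constant, which gives codimension at least $n-1$.

If $\delta'=\delta$, then (7) says that $(\Phi_\theta-\Phi_{\theta'})(u(x),d(x))$ does not depend on $x$. Fix $d$ at one state. By Lemma 3.4, each of the other $n-1$ vectors $d(x)$ lies in a level set of a nonconstant analytic function. The codimension is again at least $n-1$.

Finally, let the rival vary. In Cases 1 and 2 it has $Ik+3$ parameters, leaving codimension at least $R-3$. In Case 3 it has three parameters, leaving codimension at least $N-3$. ∎

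**Corollary 3.6.** *Consider design (U) with $k\ge2$.*

1. *If $\rho\ge4$, the model is generically identified.*
2. *If $\rho\ge Ik+7$, then for almost every $\pi$, the pairs identified at $\pi$ are exactly those with $h$ nonconstant.*

*Proof.* The function $h$ is nonconstant for almost every $u$, so Fubini's theorem gives the first claim. For the second, let the $Ik+3$ parameters $(u,\theta)$ vary in Theorem 3.5. Conversely, if $h$ is constant, Lemma 3.3 gives $w=u$ for every $\theta$. ∎

**Remark 3.7.** Theorem 3.5 includes boundary values of $\theta$. For example, it distinguishes a time-consistent agent from every present-biased one. If the agent is known to be sophisticated, or known to be naive, the rival has one parameter fewer and $\rho\ge3$ suffices.

An excluded variable is often beyond the agent's control, and such transitions form a null subset of design (U). We also need to know whether the threshold can be lowered. The next two theorems address these points, and their proofs are in the Appendix.

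**Theorem 3.8 (Uniqueness with an Exogenous Variable).** *In design (E), suppose that $\rho\ge4$. Every $(u,\theta)$ with $h$ nonconstant is identified at almost every $\pi\in\Pi$. In particular, the model is generically identified.*

**Theorem 3.9 (Necessity).** *In either design, suppose that $k=1$ or $\rho\le3$. Then identification fails on a nonempty open set of $(\pi,u,\theta)$. On this set, the true model and an observationally equivalent rival each have a unique solution.*

## 4. Application of the Conditions

Take $x=(y,z)$, with $k\ge2$ values of $y$ and $s\ge2$ values of $z$. Then $R=Ik(s-1)$. For concreteness, $y$ may be health and the action a screening decision, as in Fang and Wang's application.

### 4.1. Case 1: A Freely Evolving Variable

If $z$ can respond to the state and the action, we are in design (U), and $N=ks-1$.

### 4.2. Case 2: A Fixed Characteristic

If $z$ is a permanent risk factor, we are in design (E) with $\kappa$ equal to the identity, and $N=s(k-1)$.

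### 4.3. Case 3: A Transient Signal

If $z$ is drawn afresh each period and predicts the next value of $y$, then $\kappa$ has rank one, and $N=k-1$.

## 5. Results

The theorems give a complete list of exceptions in each case.

| Excluded variable | Generic identification fails exactly when |
|---|---|
| Freely evolving | $(k,s)=(2,2)$, or $(I,k,s)=(1,3,2)$ |
| Fixed characteristic | $k=2$ and $s\le3$, or $(I,k,s)=(1,3,2)$ |
| Transient signal | $k\le4$ |

Counting exclusion restrictions alone can give the wrong answer. With two binary state variables there are $2I$ restrictions, yet generic identification fails for every $I$.

Larger state spaces allow a stronger conclusion. For binary choice in design (U), the second part of Corollary 3.6 applies once $n\ge2k+7$. Almost every environment then identifies all agents with nonconstant $h$ simultaneously.

## 6. Discussion

The closest earlier results treat special cases of the model. Abbring and Daljord (2020a) use an exclusion restriction to confine an exponential discount factor to a finite set, and give further conditions for uniqueness. Abbring, Daljord and Iskhakov study sophisticated agents, reducing identification to polynomial equations and bounding the number of solutions. For these agents, the anticipated choice probabilities equal the observed ones. Partial naivety breaks that equality. Our proof avoids solving for the anticipated probabilities by treating $v$ and $\Delta v$ as free coordinates and counting conditions on the transitions.

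Other work uses different information. Wang, Weiergraeber and Xiao (2022) exploit a terminating action in a finite-horizon problem. Heidhues and Strack (2021) show that stopping data need not reveal present bias when the payoff distribution is unknown. In inverse reinforcement learning, Cao, Cohen and Szpruch (2021) recover rewards by comparing environments with known discount factors, through linear algebra related to Theorem 3.1.

Proving generic uniqueness by counting dimensions is classical; see McManus (1992) and Sontag (2002). The difficulty specific to this model arises when two value functions are affinely related, so that transitions cannot move their expectations independently. Equation (7) handles that case and produces the second threshold $N$.

The results have limits. The shock distribution is assumed known, and prescribed zeros in the transitions are covered only when they enter through $\kapp a$. Uniqueness also does not imply precise estimation. By (4), the derivative of $P$ with respect to $\tilde\beta$ vanishes at $\tilde\beta=1$, so departures from full naivety are invisible to first order.

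## 7. Conclusions and Open Directions

Exclusion restrictions generically determine the utility, the discount factor, the present bias and the perceived bias exactly when $k\ge2$ and $\min(R,N)\ge4$. This holds for unrestricted transitions and for every prescribed exogenous law of the excluded variable. Natural next questions are the corresponding threshold for sparse transition graphs and the optimal estimation rate near full naivety.

## Impact Statement

Estimates of present bias inform health and savings policy. The theorems above concern exact population data, and do not by themselves establish that a particular estimate is accurate.

## References

Abbring, J. H. and Daljord, Ø. (2020a). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11.

Abbring, J. H. and Daljord, Ø. (2020b). A comment on "Estimating dynamic discrete choice models with hyperbolic discounting" by Hanming Fang and Yang Wang. *International Economic Review* 61.

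Abbring, J. H., Daljord, Ø. and Iskhakov, F. Identifying present-biased discount functions in dynamic discrete choice models. Working paper.

Cao, H., Cohen, S. N. and Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS* 34.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS* 15.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Fang, H. and Wang, Y. (2015). Estimating dynamic discrete choice models with hyperbolic discounting, with an application to mammography decisions. *International Economic Review* 56.

Heidhues, P. and Strack, P. (2021). Identifying present bias from the timing of choices. *American Economic Review* 111.

Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60.

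Magnac, T. and Thesmar, D. (2002). Identifying dynamic discrete decision processes. *Econometrica* 70.

Manor, S. and Kohandel, M. (2025). A unified framework for simultaneous parameter and function discovery in differential equations. arXiv:2505.16996.

McManus, D. A. (1992). How common is identification in parametric models? *Journal of Econometrics* 53.

O'Donoghue, T. and Rabin, M. (2001). Choice and procrastination. *Quarterly Journal of Economics* 116.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55.

Rust, J. (1994). Structural estimation of Markov decision processes. *Handbook of Econometrics* 4.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.

Wang, C., Weiergraeber, S. and Xiao, R. (2022). Identification of dynamic discrete choice models with hyperbolic discounting using a terminating action. Working paper.

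## A. Proofs of Theorems 3.8 and 3.9

**Theorem (Theorem 3.8 restated).** *In design (E) with $\rho\ge4$, every $(u,\theta)$ with $h$ nonconstant is identified at almost every $\pi$.*

*Proof.* Put $\ell=k-1$, $J=Ik$ and $W=\mathbb R^{\mathcal Y}/\mathbb R\mathbf 1$. Let $v^z,a^z\in W$ be the classes of $v(\cdot,z)$ and $(\pi_0v)(\cdot,z)$. Define

$$d^z=\Delta v(\cdot,z)\in\mathbb R^J,\qquad \bar v^z=\sum_{z'}\kappa(z'\mid z)v^{z'}.$$

Write $\phi(d^z)$ for the class of $y\mapsto\Phi_\theta(u(y),d^z(y))$. Primes will refer to a rival with the same choice probabilities. Then

$$a^z=v^z/\delta-\phi(d^z),\qquad a'^z=v'^z/\delta'-\phi'(d'^z),\qquad d'^z=d^z+u-u'. \tag{8}$$

Fix the classes $v^z,v'^z$ for all $z$, and consider the rows $q_i(\cdot\mid y,z)$ belonging to one value of $z$. If $\bar v^z\ne0$, then $(a^z,d^z)$ is an affine function of these rows of full rank $\ell+J$. If $\bar v^z$ and $\bar v'^z$ are independent, then $(a^z,d^z,a'^z,d'^z)$ has full rank $2(\ell+J)$. Different values of $z$ use different rows.

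*Step 1: for almost every $q$, every solution of the true model has all $\bar v^z\ne0$ and pairwise linearly independent $d^z$.*

Suppose that $Z_0=\{z:\bar v^z=0\}$ is nonempty. For $z\in Z_0$ we have $a^z=0$ and $d^z=0$, so $v^z=\delta\phi(0)\ne0$. The remaining $v^z$ have $\ell(s-|Z_0|)$ coordinates. Once they are fixed, the first equation of (8) imposes that same codimension on $q$.

Now take $z\in Z_0$. If $\kappa(\cdot\mid z)$ is supported in $Z_0$, then $\bar v^z=\delta\phi(0)\ne0$, a contradiction. Otherwise, $\bar v^z=0$ is a proper affine condition on the remaining coordinates. Such $q$ therefore form a null set.

If $Z_0$ is empty, the $s(\ell+J)$ coordinates $(v^z,d^z)_z$ confine $q$ to an affine subspace of codimension $s(\ell+J)$. Dependence of two vectors $d^z$ is a proper algebraic condition on these coordinates, because $J\ge2$. This also gives a null set. We discard both sets.

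*Step 2: a count for rivals.*

Let $S$ be the set of $z$ for which $\bar v'^z=\lambda_z\bar v^z$ for some scalar $\lambda_z$. We treat each of the finitely many possible sets $S$ separately, and put $t=s-|S|$. For $z\in S$, equation (8) gives

$$(1-\lambda_z)d^z=u'-u,\qquad v'^z=\delta'\big(\lambda_zv^z/\delta-\lambda_z\phi(d^z)+\phi'(\lambda_zd^z)\big). \tag{9}$$

Use as variables all $(v^z,d^z)$, the $v'^z$ with $z\notin S$, and $p$ further parameters which, together with these, specify $u'$, $\theta'$ and the $\lambda_z$. There are $s(\ell+J)+t\ell+p$ variables. By (8) and (9), each admissible value confines $q$ to an affine subspace of codimension $(s+t)(\ell+J)$.

The variables must also satisfy

$$\bar v'^z=\lambda_z\bar v^z\qquad(z\in S). \tag{10}$$

If (10) has codimension at least $\nu$, the resulting set of $q$ has codimension at least

$$tJ+\nu-p. \tag{11}$$

*Step 3: the bound (11) is positive.*

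(i) Suppose that $S$ is empty. Then $t=s$, $p=J+3$ and $\nu=0$, so (11) equals $R-3$.

(ii) Suppose that $S$ is nonempty and $u'\ne u$. Step 1 and (9) force $S=\{z\}$. Also $u'=u+(1-\lambda_z)d^z$, so the further parameters are $\lambda_z$ and $\theta'$. Thus $p=4$ and $tJ=R$.

Condition (10) is analytic on the connected domain where $\theta'\in(0,\infty)^3$ and the other variables are unrestricted. It is not an identity. If $\kappa(z\mid z)<1$, it involves a free variable $v'^{z'}$ with nonzero coefficient. If $\kappa(z\mid z)=1$, it involves $v^z$ with coefficient $\lambda_z(\delta'/\delta-1)$, which is not identically zero. We may take $\nu=1$, and (11) again equals $R-3$.

(iii) Suppose that $S$ is nonempty and $u'=u$. Since $d^z\ne0$, every $\lambda_z$ equals one, and $p=3$. Fix $\theta'\ne\theta$ and set $\eta^z=v'^z-v^z$. For $z\in S$,

$$\eta^z=(\delta'/\delta-1)v^z+\delta'(\phi'-\phi)(d^z).$$

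Prescribing $\eta^z$ imposes codimension at least $\ell$ on the variables with index $z$. This is immediate if $z\notin S$ or $\delta'\ne\delta$. Otherwise it follows from Lemma 3.4, as in Case 3 of Theorem 3.5.

Let $r_S$ be the rank of the rows of $\kappa$ indexed by $S$. Condition (10) places $\eta$ in a subspace of $W^s$ of codimension $r_S\ell$, so we may take $\nu=r_S\ell$. Since $r_S\ge\operatorname{rank}\kappa-t$ and $J\ge\ell$, the bound (11) is at least $N-3$.

In every case the codimension is at least $\rho-3\ge1$. ∎

**Theorem (Theorem 3.9 restated).** *In either design, if $k=1$ or $\rho\le3$, identification fails on a nonempty open set on which the true model and an equivalent rival have unique solutions.*

*Proof.* If $k=1$, then $h$ is constant. By Lemma 3.3, the solution is unique and $w=u$ for every $\theta$.

Assume that $k\ge2$. Fix $u$ with $h$ nonconstant, and take

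$$\theta=(2/3,\ 1/4,\ 3/4),\qquad \theta'=(1/3,\ 1/2,\ 3/4).$$

Both are interior parameter values, with $\gamma=3$ and $\gamma'=3/2$. Let $Q$ be the admissible matrix that draws the next state uniformly in (U), or the next $y$ uniformly in (E). Then $Qh$ is a constant $\bar h$.

Suppose that all $\pi_i$ are near $Q$, and that the parameters are near $(u,\theta)$ or $(u,\theta')$. Then $\Delta$ is small, so the right side of (1) is a contraction on the cube of Lemma 3.3. The solution is unique and, by the implicit function theorem, analytic in the parameters. We work in this region. Dots denote first-order variations.

*Step 1: the case $\rho\le2$.*

For fixed $\pi$, the differential of $(u,\theta)\mapsto w$ has a kernel. If $R\le2$, this follows by comparing dimensions. If $N\le2$, some $\dot\theta\ne0$ with $\dot u=0$ gives $\dot v\in\mathcal K$, and hence $\dot w=0$.

On the open set of $(\pi,u,\theta)$ where this differential has its largest rank, the constant rank theorem gives a curve of equivalent parameters through each point. From now on, assume that $\rho=3$.

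*Step 2: two agents with the same choices.*

For small $d\in\mathbb R^{In}$, define

$$v=\tfrac23\big(\Phi_{\theta'}(u,d)-\Phi_\theta(u,d)\big)+\tfrac13\bar h,\qquad a=\tfrac32v-\Phi_\theta(u,d),\qquad v'=v-\tfrac14\bar h.$$

At $d=0$, we have $v=h/6+\bar h/3$ and $a=\bar h/2=Qv$. The pairing of an admissible row with this $v$ is a nonconstant affine function of the row. Hence, for small $d$, there are transitions with $\pi_0v=a$ and $\Delta v=d$, which tend to $Q$ as $d\to0$.

By construction, $v$ solves (3) for $\theta$. Moreover,

$$3v'-\pi_0v'=3v-a-\tfrac12\bar h=\Phi_{\theta'}(u,d),$$

so $v'$ solves (3) for $\theta'$. Both agents give $w=u+d$. It remains to make this coincidence persist under perturbation.

*Step 3: nondegeneracy of the rival.*

Use $(1/\delta,\gamma,\tilde\beta)$ as coordinates for the constants. Differentiating (3) at the rival gives

$$(1/\delta'-\pi_0-\nabla_d\Phi_{\theta'}\cdot\Delta)\,\dot v=\Psi\dot\theta+\nabla_u\Phi_{\theta'}\cdot\dot u, \tag{12}$$

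where $\Psi$ has columns $-v'$, $\partial_\gamma\Phi_{\theta'}$ and $\partial_{\tilde\beta}\Phi_{\theta'}$.

Row $x$ of $\Psi$ is an analytic function of $d(x)$ alone. By (5), its three Taylor coefficients of order $j\ge1$ along $\mathbf e$ are $\mu_j$ times

$$\tfrac16(j+3)\big(3^{j-1}-(3/2)^{j-1}\big),\qquad \tfrac14(j-1)(j+3)(3/2)^{j-2},\qquad -(j-1)(3/2)^{j-1}.$$

These sequences have distinct growth rates, so they are linearly independent on the infinite set where $\mu_j\ne0$. The possible values of each row therefore span $\mathbb R^3$ affinely.

Since $N\ge3$, there is a linear surjection $\Lambda:\mathbb R^n\to\mathbb R^3$ that vanishes on $\mathcal K$. As a function of an arbitrary $n\times3$ matrix, $\det(\Lambda\Psi)$ is not identically zero and is affine in each row. It cannot vanish on a product of affinely spanning sets. Thus it is a nonzero analytic function of $d$.

Choose a small $d$ where it does not vanish. Then $\Psi$ has rank three modulo $\mathcal K$. We may also require $Ld\ne0$ and, in (E), pairwise independence of the $d^z$.

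For bounded coefficients $b$ and small $\Delta$, every matrix $1/\delta'-\pi_0-b\cdot\Delta$ is invertible and preserves $\mathcal K$. It therefore acts invertibly on $\mathbb R^n/\mathcal K$.

*Step 4: the case $N=3$.*

Take $\dot u=0$ in (12). It shows that the map from the constants to $v\bmod\mathcal K$ is a local diffeomorphism at $\theta'$. By the implicit function theorem, every triple near the constructed $(\pi,u,\theta)$ has a rival with constants near $\theta'$, the same $u$, and the same $v\bmod\mathcal K$. The two have the same $w$.

*Step 5: the case $R=3<N$.*

Now $(u,\theta)\mapsto w$ is a map between spaces of equal dimension. It suffices to make its differential injective at the rival.

A vector in the kernel satisfies $\dot u=-\Delta\dot v$. Applying $L$ and using (12), we get

$$D\dot v=0,\qquad M\dot v=\Psi\dot\theta, \tag{13}$$

where

$$M=1/\delta'-\pi_0-b\cdot\Delta,\qquad b=\nabla_d\Phi_{\theta'}-\nabla_u\Phi_{\theta'}.$$

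Let $T$ be the image of $M^{-1}\Psi$ in $\mathbb R^n/\mathcal K$. It has dimension three by Step 3. If $D$ is injective on $T$, then (13) forces $\dot\theta=0$, and hence $\dot v=0$ and $\dot u=0$.

To arrange this, choose small admissible row variations $\zeta_i(x)$ that annihilate $v$. Change row $x$ of $\pi_i-\pi_0$ by $\zeta_i(x)$, and row $x$ of $\pi_0$ by $-\sum_ib_i(x)\zeta_i(x)$. This preserves both solutions, as well as $d$, $\Psi$, $M$ and $T$. It changes $D$ by an arbitrary small linear map vanishing on the following subspace $A\subset\mathbb R^n/\mathcal K$.

- In (U), $A$ is spanned by $v$, and $Dv=Ld\ne0$.
- In (E), the condition $R=3<N$ forces $I=1$, $k=3$, $s=2$ and $\kappa$ invertible. Identify $\mathbb R^n/\mathcal K$ with $W\oplus W$ through $\xi\mapsto(\bar\xi^1,\bar\xi^2)$. Then $A$ is spanned by $(\bar v^1,0)$ and $(0,\bar v^2)$. With reference states $(y,1)$, their images under $D$ are the independent vectors $-d^1$ and $d^2$.

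In both cases, $D$ is injective on $A$. Extend a basis of $A\cap T$ to a basis of $T$. The added vectors are independent modulo $A$, so some linear map agreeing with $D$ on $A$ is injective on $T$.

The determinant on $T$ is consequently a nonzero polynomial on the affine space of such maps. An arbitrarily small variation makes it nonzero. The implicit function theorem now gives a rival near $(u,\theta')$ for every triple near the constructed $(\pi,u,\theta)$. ∎
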